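# Key Reuse Costs Memory: Nearly Tight Bounds for Robust Steganography with a Streaming, Model-Free Receiver

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai et al. proposed a robust steganography system whose receiver needs neither the generative model nor the prompt, and recovers a secret bit from one running sum. Its security relies on a fresh key stream for every text. We ask how small the receiver can remain when one key serves many texts and the receiver keeps no state between them.

Consider a system that works for every model producing $n$ token bits with min-entropy $H$, under a constant rate of random substitutions. Its decoder reads the text as a stream with $S$ bits of memory. If $SH\le n^{1-\varepsilon}$ and the decoder makes a constant number of passes, we show that a polynomial-time censor detects the system from polynomially many texts. For one pass, $\kappa$-bit security requires $S=\Omega(\kappa n/(H\log n))$, provided $\kappa\ge 40\log^2 n$ and $H/n$ is below a constant. These bounds are unconditional and hold for every encoder.

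Conversely, for $\kappa\ge\log n$ and $H\ge C\sqrt{\kappa n}\log n$, we use a pseudorandom function to build a one-pass system with $S=O(\kappa n\log^2 n/H)$ for one secret bit. Its sender keeps a counter, and its decoding time is proportional to the number of texts the key is meant to serve. In the common range, the optimal memory is thus determined up to a factor $O(\log^3 n)$.

## 1. Introduction

A person under surveillance may be unable to receive a ciphertext without drawing attention. Steganography addresses this by placing the message in text that a censor cannot tell from the ordinary output of a generative model. Many secure systems require the receiver to run that model on the sender's prompt.

Bai, Yang, Pang, Xu, Yang and Huang [1] remove this requirement in their *asymmetric resource scenario*. Their decoder takes only a key and a text, and is applied to everything that appears in the channel. It correlates the text with a pseudorandom stream and compares the sum with a threshold. The test tolerates substitutions and works when most of the text is predictable. After rounding, it occupies $O(\log n)$ bits. Two difficulties arise once the key is used again.

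**Freshness of the stream:** the security proof in [1] treats every pseudorandom value as unused. If the stream restarts for each text, the encoder is a deterministic function of the key, prefix and message, and two equal queries expose it. If the stream continues, the receiver must know how much of it has been consumed, including by texts he missed.

**Cost of a nonce:** the usual remedy is to let each text announce which stream it uses. The announcement must itself be hidden and must survive noise. In low-entropy text, the receiver has to find it among many positions that the sender could not influence, without knowing which positions those are.

In this paper, we show that no choice of encoder or cryptographic assumption avoids this cost. Up to logarithmic factors, each bit of the receiver's memory buys $H/n$ bits of security. The contributions below concern a fixed substitution rate in $(0,1/2)$, worst-case models of min-entropy $H$, and receivers that keep no state between texts.

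1. **A lower bound for one pass.** For $\kappa\ge40\log^2n$ and small $H/n$, security against time $2^\kappa$ requires memory $\Omega(\kappa n/(H\log n))$ (Theorem 1 and Corollary 1). The encoder may be stateful and computationally unbounded.
2. **A lower bound for several passes.** With any constant number of passes, memory $n^{1-\varepsilon}/H$ admits a polynomial-time attack that uses polynomially many texts (Theorem 2). For $H$ slightly above $\sqrt n$, the memory needed therefore rises from $O(\log n)$ for a synchronized receiver to $n^{1/2-o(1)}$.
3. **A nearly matching construction.** For $H\ge C\sqrt{\kappa n}\log n$ and $\kappa \ge \log n$, a pseudorandom function and $O(\kappa n\log n/H)$ running sums suffice for $T\le2^\kappa$ texts (Theorems 3–5). Decoding takes time $T\cdot\mathrm{poly}(n)$, so it is efficient only for polynomial $T$.

## 2. Background and Related Work

### 2.1 Preliminaries

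#### 2.1.1 Channel

As in [1], a text is a string of token bits, which we write as $x\in\{\pm1\}^n$. A model $M$ and a prefix $z$ give the law of each bit given the earlier ones, and hence a distribution $M_z$ on texts. The *empirical entropy* of $x$ is $h(x)=-\log M_z(x)$, with logarithms to base 2. The min-entropy is at least $H$ if $h(x)\ge H$ for all $x$. Throughout, $H$ is an integer with $1\le H\le n$.

The channel flips each bit independently with a fixed probability $e\in(0,1/2)$. We put $\eta=1-2e$. Asymptotic constants may depend on $e$.

#### 2.1.2 Steganography

A system consists of **KeyGen**, **Encode**$(k,M,z,m)$ and **Decode**$(k,y)$. The encoder may remember its earlier calls. The decoder outputs a message or $\emptyset$ and remembers nothing between texts. There are at least two messages.

#### 2.1.3 Security

A censor submits prefixes and messages to an oracle. The oracle answers either with the encoder under one random key or with independent samples from $M_z$. The censor's *advantage* is the difference between its probabilities of raising an alarm in the two cases.

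**Definition 1 (Security).** A system has *$\kappa$-bit security* if no censor running in time $2^\kappa$ has advantage greater than $1/3$.

#### 2.1.4 Correctness and Robustness

**Definition 2 (Reliability).** Fix, independently of the key, a model and $T$ pairs of prefixes and messages, each prefix giving min-entropy at least $H$. A system is *$(e,H,T)$-reliable* if, for every such choice, each of the $T$ stegotexts is decoded correctly after the channel with probability at least $0.9$.

Both definitions are weak, which strengthens the lower bounds. The construction achieves much smaller errors.

#### 2.1.5 Analytic Tools

Write a function on the cube as $f=\sum_A\hat f(A)\chi_A$, where $\chi_A(y)=\prod_{i\in A}y_i$. Let $\|f\|^2=\sum_A\hat f(A)^2$, and let $f^{<d}$ be the part of degree less than $d$. Averaging over the coordinates outside a set $D$ gives

$$f_D=\sum_{A\subseteq D}\hat f(A)\chi_A .$$

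We use the small-set expansion form of hypercontractivity [16, Chapter 9]. If $a$ is $\{0,1\}$-valued with mean $\alpha>0$ and $0<\rho\le1$, then

$$\sum_A\rho^{|A|}\hat a(A)^2\le\alpha^{2/(1+\rho)}\le\alpha^{2-2\rho}.\tag{1}$$

By Hölder's inequality, the positive entries of a probability vector on at most $W$ points satisfy

$$\sum_v\alpha_v^{1-\rho}\le W^\rho.\tag{2}$$

We also use the maximal Azuma–Hoeffding inequality. If $V_0=0$ and each increment of $V$, given the past, has mean zero and lies in an interval of length 2, then

$$\mathbb P\{\max_{t\le n}V_t\ge\theta\}\le\exp(-\theta^2/(2n)).\tag{3}$$

### 2.2 Related Work

#### 2.2.1 Steganography and Watermarking

Computational steganography originates with Hopper, Langford and von Ahn [2]. Dedić et al. [3] study stateless systems and prove lower bounds on the *sender's* sampling cost. Christ, Gunn and Zamir [4] and Zamir [5] obtain a fresh stream from the beginning of the text, which must then arrive intact. Kuditipudi et al. [6] obtain robustness by searching over shifts of a fixed key sequence.

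Pseudorandom codes give robustness together with unbounded key reuse, under specific hardness assumptions [7, 8, 9]. Their guarantees for constant noise require entropy linear in the number of tokens. Garg, Gunn and Wang [10] show that such codes cannot be built from generic cryptography in a black-box way. Our lower bounds concern memory and place no restriction on how the system is built. We know of no earlier bound that ties decoder memory to the entropy rate under key reuse.

The construction borrows the CountSketch data structure [18], the majority encoding that Christ and Gunn [7] use against deletions, and the two-phase layout of [4, 5]. Its payload phase is a variant of the correlation test of [1]. The hard model is a wet paper channel [17].

#### 2.2.2 Pseudorandomness for Bounded Memory

Haramaty, Lee and Viola [11] initiated the study of bounded independence plus noise. The closest technical work is that of Forbes and Kelley [12], whose decomposition of a branching program we use. Their error estimate is proportional to the width $2^S$. Against a censor that tests parities of size $2d$, it would exclude only $S=O(d\log(n/H))$.

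Lemma 3 replaces the factor $2^S$ by $(4+4S/d)^{d/2}$, which makes the dependence on $n/H$ linear. Using hypercontractivity to bound the Fourier weight of a memory state is a known idea [13], and level-$d$ inequalities are applied to product tests in [14]. Dagan and Shamir [15] prove related memory bounds for detecting weak pairwise correlations.

## 3. Method

### 3.1 Settings of the Bounded-Memory Scenario

The motivating example of [1] is a prisoner who overhears a passing conversation. We add that he cannot record it. He can keep a few running totals, and he does not know how many earlier conversations he has missed.

**Definition 3 (Streaming decoder).** A *$p$-pass program with memory $S$* reads its input from left to right $p$ times. Between consecutive symbols it is in one of at most $2^S$ states. Its transitions may depend arbitrarily on the position and the pass, and its output is a function of its final state. A decoder has $p$ passes and memory $S$ if it is such a program for every fixing of its key and coins.

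The key, the position counter and the scratch space used within one transition are therefore not charged. We assume $S\ge1$.

### 3.2 A Censor against Every Small Decoder

#### 3.2.1 Construction

The hard model fills in a template. Its prefix is $z\in\{+1,-1,*\}^n$. It copies the fixed symbols and tosses a fair coin at each blank. With $H$ blanks, its min-entropy is $H$.

Call a distribution $\mu$ on at most $n$ bits *$K$-balanced* if $|\mathbb E_\mu\chi_A|\le n^{-K}$ whenever $1\le|A|\le K$. This property passes to marginals and to smaller $K$. The censor $\mathcal A_K$ proceeds as follows.

1. Choose a uniform set $B$ of $H$ blanks and fill the rest of $z$ with uniform signs.
2. Choose one of two fixed messages $m_0,m_1$ at random. Request $T=n^{2K+2}$ texts with this prefix and message.
3. Raise an alarm if some text violates the template, or if the empirical distribution of the texts on $B$ is not $K$-balanced.

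For $K\ge4$ and large $n$, this takes time at most $n^{4K}$. By Hoeffding's inequality and a union bound over $A$, covertexts cause an alarm with probability at most $2^{n+1}\exp(-n^2/2)$.

#### 3.2.2 Reduce Decoding to Averaging

Call a random set $D$ *$\gamma$-spread* if $\mathbb P\{A\subseteq D\}\le\gamma^{|A|}$ for all $A$. Define

$$\operatorname{err}_K(f,D)=\sup_\mu|\mathbb E_\mu f_D-\mathbb Ef|,$$

where $\mu$ ranges over the $K$-balanced distributions on $\{\pm1\}^D$. The supremum is taken after $D$ is chosen, because the encoder knows the blanks.

**Lemma 1.** Let $\gamma=H/(en)$ and let $n\ge n_0(e)$. Suppose that $\mathbb E_D\operatorname{err}_K(f,D)\le2/n$ for every $\gamma$-spread $D$ and every $\{0,1\}$-valued $p$-pass program $f$ with memory $S$ on at most $n$ variables. Then $\mathcal A_K$ has advantage greater than $1/3$ against every $(e,H,n^{2K+2})$-reliable system whose decoder has $p$ passes and memory $S$.

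*Proof.* Realize the channel by placing each position in a set $R$ with probability $2e$ and replacing the bits in $R$ by uniform ones. Only the decoding probabilities of individual texts matter here. We may therefore use the same $R$ and the same decoder coins for all $T$ texts.

Put $U=B\cup R$ and $D=B\setminus R$. Condition on the key, the decoder's coins, $U$, and the template outside $U$. Fix the decoder's input outside $U$ to the template, and let $f:\{\pm1\}^U\to\{0,1\}$ indicate that it outputs $m_1$. This is a $p$-pass program with memory $S$.

For each $H$-subset $B_0\subseteq U$, the unconditional probability that $B=B_0$ and $B\cup R=U$ is

$$\binom nH^{-1}(2e)^{|U|-H}(1-2e)^{n-|U|}.$$

It does not depend on $B_0$. So $B$ is conditionally a uniform $H$-subset of $U$, and $D\subseteq B$ is $(H/|U|)$-spread. By Chernoff's bound, $|U|\ge|R|\ge en$ except with probability $\exp(-en/4)$.

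Suppose the $T$ stegotexts raise no alarm. Their empirical distribution $\mu$ on $D$ is then $K$-balanced. Averaged over the texts and the replacement bits, the probability of decoding $m_1$ is $\mathbb E_\mu f_D$. This is within $\operatorname{err}_K(f,D)$ of $\mathbb Ef$.

The average of $\mathbb Ef$ over the conditioning is the probability $\pi$ that a uniform string decodes to $m_1$. When the message is $m_j$, let $\phi_j$ be the alarm probability and $\pi_j$ the average probability of decoding $m_1$. We have shown that

$$|\pi_j-\pi|\le\phi_j+2/n+\exp(-en/4).\tag{4}$$

Reliability gives $\pi_1-\pi_0\ge0.8$. Hence $(\phi_0+\phi_1)/2\ge0.4-o(1)$, while covertexts raise an alarm with probability $o(1)$. ∎

**Lemma 2.** Let $n\ge2$, let $\mu$ be $K$-balanced, and let $P$ have degree at most $d\le K/2$. Then

$$\mathbb E_\mu P^2\le2\|P\|^2,\qquad|\mathbb E_\mu P-\mathbb EP|\le n^{-d}\|P\|.$$

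*Proof.* There are at most $(n+1)^d\le n^{2d}$ monomials, so $\sum_A|\hat P(A)|\le n^d\|P\|$. Every nonconstant monomial of degree at most $2d$ has bias at most $n^{-2d}$. Expanding $P^2$ and $P$ gives the two claims. ∎

#### 3.2.3 One Pass

**Lemma 3.** Let $f$ be a $\{0,1\}$-valued one-pass program with memory $S$ on at most $n$ variables, and let $D$ be $\gamma$-spread. For every $d\ge1$,

$$\mathbb E_D\operatorname{err}_{2d}(f,D)\le n^{-d}+\sqrt2\,n\big(4\gamma(1+S/d)\big)^{d/2}.$$

*Proof.* Let $a_{i,v}(y_{\le i})$ indicate that the program is in state $v$ after position $i$. Let $g_{i,v}(y_{>i})$ be its output when continued from that state. For each $i$ we have $f=\sum_va_{i,v}g_{i,v}$.

Following [12, Proposition 6.1], group the sets $A$ of size at least $d$ by their $d$-th smallest element $i$. Since

$$\hat f(A)=\sum_v\hat a_{i,v}(A\cap[i])\,\hat g_{i,v}(A\setminus[i]),$$

we obtain

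$$f-f^{<d}=\sum_{i,v}Q_{i,v}\,g_{i,v},\qquad Q_{i,v}=\sum_{\substack{A\subseteq[i],\ i\in A\\|A|=d}}\hat a_{i,v}(A)\chi_A.\tag{5}$$

The two factors of each term involve disjoint variables, and $0\le(g_{i,v})_D\le1$. Thus

$$|f_D-f_D^{<d}|\le\sum_{i,v}|(Q_{i,v})_D|.$$

As $\|f_D^{<d}\|\le1$, Lemma 2 gives

$$\operatorname{err}_{2d}(f,D)\le n^{-d}+\sqrt2\sum_{i,v}\|(Q_{i,v})_D\|.$$

Let $\alpha_{i,v}=\mathbb Ea_{i,v}$, discard the unreachable states, and put $\rho=d/(S+d)$. By the spread condition and (1),

$$\mathbb E_D\|(Q_{i,v})_D\|^2\le\gamma^d\sum_{|A|=d}\hat a_{i,v}(A)^2\le(\gamma/\rho)^d\alpha_{i,v}^{2-2\rho}.\tag{6}$$

Take square roots, use Jensen's inequality, and sum over $v$ with (2). Each $i$ contributes at most

$$(\gamma/\rho)^{d/2}2^{\rho S}\le\big(4\gamma(1+S/d)\big)^{d/2}.\qquad∎$$

**Theorem 1.** Let $n\ge n_0(e)$ and let $d\ge2$ be an integer. Suppose an $(e,H,n^{4d+2})$-reliable system has a one-pass decoder whose memory satisfies

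$$S+d\le\frac{ed}{4}\cdot\frac{n^{1-4/d}}{H}.$$

Then a censor using $n^{4d+2}$ texts and time $n^{8d}$ has advantage greater than $1/3$.

*Proof.* With $\gamma=H/(en)$, the hypothesis reads $4\gamma(1+S/d)\le n^{-4/d}$. Lemma 3 bounds the expected error by $n^{-d}+\sqrt2/n\le2/n$. Apply Lemma 1 with $K=2d$. ∎

**Corollary 1.** Let $n\ge n_0(e)$, $\kappa\ge40\log^2n$ and $H\le en/16$. In an $(e,H,2^\kappa)$-reliable system with $\kappa$-bit security, a one-pass decoder has memory

$$S\ge\frac{e\,\kappa\,n}{160\,H\log n}.$$

*Proof.* Take $d=\lfloor\kappa/(8\log n)\rfloor$. Then $n^{8d}\le2^\kappa$ and $d\ge\kappa/(10\log n)\ge4\log n$, so $n^{-4/d}\ge1/2$. Theorem 1 forces $S>d\,(en/(8H)-1)\ge den/(16H)$. ∎

#### 3.2.4 Several Passes

One can reduce several passes to one by guessing the states between passes. That loses a factor exponential in $S$, which we cannot afford. Instead we show, by induction on the passes, that the whole distribution of the final state has a low-degree approximation.

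For a program $F$, let $F_w$ indicate that its final state is $w$. With $\mu$ ranging over $K$-balanced distributions, define

$$\operatorname{tail}_{d,K}(F,D)=\sup_\mu\ \mathbb E_\mu\sum_w\big|(F_w)_D-(F_w)_D^{<d}\big|.$$

**Lemma 4.** For every integer $p\ge0$ and all $\varepsilon,c>0$, there are $d\ge1$ and $K\ge2d$ such that the following holds for all large $n$. If $F$ is a $p$-pass program with memory $S$ on at most $n$ variables, $D$ is $\gamma$-spread, and $\gamma S\le n^{-\varepsilon}$, then

$$\mathbb E_D\operatorname{tail}_{d,K}(F,D)\le n^{-c}.$$

*Proof.* For $p=0$ the program is constant. Let $p\ge1$ and choose $d$ with $\varepsilon d/2\ge c+2$. Take $d',K'$ from the induction hypothesis for $(p-1,\ \varepsilon/2,\ c+d+2)$, and set $K=\max(2d,K')$.

*Cutting the program.* Fix a position $i$, which we suppress in the notation. Pass $j$ starts in a state $w_{j-1}$, is in a state $v_j$ after position $i$, and ends in $w_j$. The initial state $w_0$ is fixed. For $\tau=(v_1,w_1,\dots,v_{p-1},w_{p-1})$, define four indicators:

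- $a_\tau(y_{\le i})$: each pass $j<p$ leads from $w_{j-1}$ to $v_j$.
- $a_{\tau,v}(y_{\le i})$: in addition, pass $p$ leads from $w_{p-1}$ to $v$.
- $g_\tau(y_{>i})$: each pass $j<p$ leads from $v_j$ to $w_j$.
- $g_{\tau,v,w}(y_{>i})$: in addition, pass $p$ leads from $v$ to $w$.

Then

$$F_w=\sum_{\tau,v}a_{\tau,v}\,g_{\tau,v,w},\qquad\sum_va_{\tau,v}=a_\tau,\qquad\sum_wg_{\tau,v,w}=g_\tau.$$

Let $\alpha_\tau,\alpha_{\tau,v},\beta_\tau$ be the means of $a_\tau,a_{\tau,v},g_\tau$, and discard terms in which one of them is zero. Form $Q_{\tau,v}$ from $a_{\tau,v}$ as in (5), and put $\Psi_\tau=\sum_v|(Q_{\tau,v})_D|$. The grouping used for (5) gives

$$\sum_w\big|(F_w)_D-(F_w)_D^{<d}\big|\le\sum_i\sum_\tau\Psi_\tau\,(g_\tau)_D.\tag{7}$$

*The earlier passes.* Let $G$ run the first $p-1$ passes and record $\tau$. It has memory at most $2pS$, and $G_\tau=a_\tau g_\tau$. For $D'=D\setminus[i]$ we have $(G_\tau)_{D'}=\alpha_\tau(g_\tau)_D$.

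Every coefficient of $a_{\tau,v}$ has absolute value at most $\alpha_{\tau,v}$, so $\Psi_\tau\le n^d\alpha_\tau$. Therefore

$$\sum_\tau\Psi_\tau(g_\tau)_D\le\sum_\tau\Psi_\tau\big|(g_\tau)_D^{<d'}\big|+n^d\sum_\tau\big|(G_\tau)_{D'}-(G_\tau)_{D'}^{<d'}\big|.\tag{8}$$

Apply $\mathbb E_D\sup_\mu\mathbb E_\mu$ to each term on the right. The set $D'$ is $\gamma$-spread, and $2pS\gamma\le n^{-\varepsilon/2}$ for large $n$. By induction, the second term contributes at most $n^{-c-2}$.

*The last pass.* By Cauchy–Schwarz and Lemma 2, the first term of (8) contributes at most

$$2\sum_{\tau,v}\big(\mathbb E_D\|(Q_{\tau,v})_D\|^2\big)^{1/2}\big(\mathbb E_D\|(g_\tau)_D\|^2\big)^{1/2}.$$

Put $\rho=1/S$, so that $\gamma\le\rho\le1$. As in (6), the first expectation is at most $(\gamma S)^d\alpha_{\tau,v}^{2-2\rho}$. By (1), the second is at most $\sum_A\gamma^{|A|}\hat g_\tau(A)^2\le\beta_\tau^{2-2\rho}$.

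The numbers $\alpha_{\tau,v}\beta_\tau$ are the law of $(\tau,v)$ on a uniform input, and there are at most $2^{2pS}$ such pairs. By (2), the contribution is at most

$$2(\gamma S)^{d/2}\sum_{\tau,v}(\alpha_{\tau,v}\beta_\tau)^{1-\rho}\le2\cdot4^p\,n^{-c-2}.$$

Summing over $i$ in (7) gives at most $(2\cdot4^p+1)n^{-c-1}$, which is at most $n^{-c}$ for large $n$. ∎

**Theorem 2.** Fix $e$, $\varepsilon>0$ and $p\ge1$. There is a constant $C$ such that the following holds for all large $n$. If an $(e,H,n^C)$-reliable system has a $p$-pass decoder with $SH\le n^{1-\varepsilon}$, then a censor running in time $n^C$ has advantage greater than $1/3$.

*Proof.* For $\gamma=H/(en)$ and large $n$ we have $\gamma S\le n^{-\varepsilon/2}$. Take $d$ and $K$ from Lemma 4 for $(p,\varepsilon/2,1)$, increasing $K$ to 4 if necessary. A $\{0,1\}$-valued program $f$ is a sum of some of its indicators $F_w$. By Lemma 2,

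$$\operatorname{err}_K(f,D)\le n^{-d}+\operatorname{tail}_{d,K}(F,D).$$

The right side has expectation at most $2/n$. Apply Lemma 1 and take $C=4K$. ∎

In particular, no encoder makes the running-sum decoder of [1], at logarithmic precision, both reliable and secure for arbitrary polynomial numbers of texts when $H\le n^{1-\varepsilon}$. By (4), both theorems also hold for watermark detectors with detection probability at least $0.9$ and false-positive probability at most $0.1$ on uniform strings.

### 3.3 Steganography with a Sketching Decoder

#### 3.3.1 Construction

Let $\kappa\ge\log n$, let the key serve $T\le2^\kappa$ texts, and let messages lie in $\{\pm1\}^\ell$. Put $N=\lfloor H/(2\log(n+1))\rfloor$ and assume

$$\eta^2N^2\ge10^5\,\kappa\,\ell\,n.\tag{9}$$

The constants are not optimized. Set

$$\theta=2\sqrt{\kappa n},\qquad b=2\left\lceil\frac{6000\,\kappa n}{\eta^2N}\right\rceil.$$

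Condition (9) implies $N\ge8b$. Let $L$ be the largest odd integer at most $N/(8b)$, and let $N_0=4bL$. Then $N_0\le N/2$ and $L\ge N/(24b)$. It follows that $\eta^2b^2L\ge500\kappa n$, and hence

$$\eta\,\frac b2\sqrt{L/3}\ \ge\ 3\theta.\tag{10}$$

The key specifies the following independent uniform tables.

- A *sketch table* $(c_i,r_i)\in[b]\times\{\pm1\}$, for $i\le n$, shared by all texts.
- For each nonce $\nu\in[T]$, a *codeword* $u^\nu\in\{\pm1\}^b$.
- For each nonce $\nu\in[T]$, a *payload table* $(c_i^\nu,r_i^\nu)\in[\ell]\times\{\pm1\}$, for $i\le n$.

We analyze truly random tables. Deriving them from a pseudorandom function adds that function's distinguishing advantage to each bound below. The distinguisher has access to the model and runs in time $T\cdot\mathrm{poly}(n)$ plus the time of the censor.

#### 3.3.2 Encoding & Decoding

**Algorithm 1: encoding the $\nu$-th text.**

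1. For each $j\in[b]$, privately draw a uniform tape $\xi_j\in\{\pm1\}^n$. Negate it if the majority of its first $L$ entries differs from $u_j^\nu$.
2. For $i=1,\dots,n$, let $q_i\le1/2$ be the model's probability of the less likely next bit, breaking ties by a fixed rule. Privately declare position $i$ *free* with probability $2q_i$.
   - If $i$ is not free, output the more likely bit.
   - If $i$ is among the first $N_0$ free positions, it is a *pilot position*. Output $r_i$ times the next unread entry of tape $\xi_{c_i}$.
   - Any later free position is a *payload position*. Output $r_i^\nu\,m_{c_i^\nu}$.

**Algorithm 2: decoding.**

1. Start with counters $C_1=\dots=C_b=0$. On reading $y_i$, add $r_iy_i$ to $C_{c_i}$. Then search for a nonce $\nu'$ whose *score* $\sum_ju_j^{\nu'}C_j$ is at least $\theta$. At the first success, store $\nu'$ and move to Step 2.
2. Start with counters $P_1=\dots=P_\ell=0$. On each later bit $y_i$, add $r_i^{\nu'}y_i$ to $P_{c_i^{\nu'}}$.
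3. At the end, output $\emptyset$ if no nonce was found. Otherwise output the signs of $P_1,\dots,P_\ell$.

### 3.4 Properties of the Construction

#### 3.4.1 Capacity and Memory

Condition (9) permits a payload of order $H^2/(\kappa n\log^2n)$. The encoder queries the model once per token bit. The decoder makes one pass, takes time $T\cdot\mathrm{poly}(n)$, and has memory

$$S=O\big((b+\ell)\log n\big)=O\!\left(\frac{\kappa n\log^2n}{H}+\ell\log n\right).\tag{11}$$

The search in Step 1 needs only a loop index, one sum and the workspace of the pseudorandom function. A synchronized receiver, who knows $\nu$, can start at Step 2 and needs $O(\ell\log n)$ bits.

#### 3.4.2 Security

**Theorem 3.** Condition on the sketch table, the tables of all other nonces, and all earlier texts. Then the $\nu$-th stegotext has law exactly $M_z$. In particular, an adaptive censor making at most $T$ queries has advantage zero.

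*Proof.* The codeword and payload table of $\nu$ have not been used before. Since $L$ is odd and $u^\nu$ is uniform, the tapes consist of independent uniform signs. These are independent of the payload table.

Each free position uses an unread tape entry or an unused sign $r_i^\nu$, selected without looking at its value. Its output is therefore a fair bit given the past. The less likely bit appears with probability $2q_i\cdot\frac12=q_i$, as under the model. ∎

#### 3.4.3 Correctness

**Theorem 4.** On any text independent of the key, the decoder outputs $\emptyset$ except with probability $T\exp(-2\kappa)\le2^{-\kappa}$.

*Proof.* The score of $\nu'$ at time $t$ is $\sum_{i\le t}u_{c_i}^{\nu'}r_iy_i$. Given everything except the signs $r_i$, it is a simple random walk. Apply (3) and a union bound over $\nu'$. ∎

#### 3.4.4 Robustness against Substitution

**Theorem 5.** Assume (9). Fix a model, prefix, message and nonce independently of the key. After the channel, decoding fails with probability at most

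$$\mathbb P_{X\sim M_z}\{h(X)<H\}+2^{1-\kappa}.$$

*Proof.* We bound four kinds of failure.

*Too few free positions.* A text is determined by the positions at which it takes the less likely bit, and all of these are free. So at most $(n+1)^N$ texts can arise with fewer than $N$ free positions. By Theorem 3, the probability of this event together with $h(X)\ge H$ is at most

$$(n+1)^N2^{-H}\le2^{-H/2}\le2^{-\kappa}.$$

The last step holds because (9) and $N\le n$ give $H\ge N\ge10^5\kappa$.

*A wrong nonce.* By Theorem 3, the received text is independent of the sketch table and of all codewords $u^{\nu'}$ with $\nu'\ne\nu$. As in Theorem 4, some wrong score reaches $\theta$ with probability at most $T\exp(-2\kappa)$.

*Missing the true nonce.* Reveal all codewords and tapes first. Then reveal the positions in order, at each one revealing whether it is free before its table entries and its noise. Write $u=u^\nu$.

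The labels $c_i$ of the pilot positions are independent, uniform, and independent of $u$ and the tapes. If there are fewer than $N_0$ pilot positions, complete the list with fresh labels. Let $N_j$ count the occurrences of label $j$, and define

$$Z=\sum_jZ_j,\qquad Z_j=u_j\sum_{t\le N_j}\xi_{j,t}.$$

Call $j$ *full* if $N_j\ge L$. If fewer than $b/2$ labels are full, then some $b/2$ labels occur fewer than $N_0/8$ times in total. By Hoeffding's inequality and $N_0\ge4b$, this has probability at most

$$2^b\exp(-9N_0/32)\le\exp(-2\kappa).$$

Now condition on the $N_j$. The $Z_j$ are independent. Each is distributed as $W_{N_j}$ given $W_L>0$, where $W$ is a simple random walk. Let $s>0$.

If $j$ is not full, note that $\mathbb P\{W_L>0\mid W_{N_j}=w\}$ is nondecreasing in $w$, while $\exp(-sw)$ is decreasing. The conditioning can therefore only lower the expectation, so

$$\mathbb E\exp(-sZ_j)\le\exp(s^2N_j/2).$$

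If $j$ is full, then $Z_j$ is distributed as $|W_L|$ plus $N_j-L$ independent signs. Hölder's inequality gives $\mathbb E|W_L|\ge(\mathbb EW_L^2)^{3/2}/(\mathbb EW_L^4)^{1/2}\ge\sqrt{L/3}$. Since $\exp(-x)\le1-x+x^2/2$ for $x\ge0$,

$$\mathbb E\exp(-sZ_j)\le\exp\big(-s\sqrt{L/3}+s^2N_j/2\big).$$

Suppose at least $b/2$ labels are full. Markov's inequality with $s=\theta/N_0$ shows that $Z\ge\frac b2\sqrt{L/3}-\theta$, except with probability $\exp(-\theta^2/(2N_0))\le\exp(-2\kappa)$. By (10), we then have $\eta Z\ge2\theta$.

Consider the process

$$\sum_{i\le t}u_{c_i}r_iy_i\ -\ \eta\sum_{\text{pilot }i\le t}u_{c_i}r_ix_i.$$

Its increments are centered given the past, the freeness of $i$ and the label $c_i$. At a pilot position this is because the channel multiplies $x_i$ by an independent sign of mean $\eta$. Elsewhere it is because $r_i$ is a fair sign independent of $y_i$.

By (3), the process stays above $-\theta$ except with probability $\exp(-2\kappa)$. At the $N_0$-th pilot position its second sum equals $Z$, so the true score is at least $\eta Z-\theta\ge\theta$.

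Outside the events bounded so far, the decoder thus finds $\nu$ before the first payload position, and there are at least $N/2$ payload positions.

*A wrong message bit.* Let $\sigma$ be the time at which the decoder leaves Step 1, or $n$ if it never does. This is a stopping time. Fix $j\in[\ell]$ and put

$$\zeta_i=m_j\,r_i^\nu y_i\,\mathbf 1\{c_i^\nu=j\}.$$

Given the past and the freeness of $i$, this variable has second moment $1/\ell$. Its mean is $\eta/\ell$ at a payload position and zero elsewhere.

Let $N'$ count the payload positions after $\sigma$. For $0<s\le1$, the inequality $\exp(x)\le1+x+x^2$ on $[-1,1]$ and successive conditioning give

$$\mathbb E\exp\Big(-s\sum_{i>\sigma}\zeta_i+\frac{s\eta N'}{\ell}-\frac{s^2n}{\ell}\Big)\le1.$$

Take $s=\eta N/(4n)$. The event that $N'\ge N/2$ and $\sum_{i>\sigma}\zeta_i\le0$ then has probability at most

$$\exp\big(-\eta^2N^2/(16n\ell)\big)\le\exp(-2\kappa).$$

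When the stored nonce is correct, this sum equals $m_jP_j$.

Adding the bounds, the failure probability exceeds $\mathbb P\{h(X)<H\}$ by at most $2^{-\kappa}+(T+\ell+3)\exp(-2\kappa)$. Condition (9) gives $\ell\le n\le2^\kappa$ and $n\ge10^5$, so this is at most $2^{1-\kappa}$. ∎

## 4. Comparison with Existing Methods

Corollary 1, Theorems 3 and 5, and (11) together give the following.

**Corollary 2.** Fix $e$, and let $C=C(e)$ and $n$ be large enough. Suppose $\kappa\ge40\log^2n$ and $C\sqrt{\kappa n}\log n\le H\le en/16$. Among $(e,H,2^\kappa)$-reliable one-bit systems with $\kappa$-bit security, the least memory $S^*$ of a one-pass decoder satisfies

$$\Omega\!\left(\frac{\kappa n}{H\log n}\right)\le S^*\le O\!\left(\frac{\kappa n\log^2n}{H}\right).$$

The upper bound has decoding time $2^\kappa\mathrm{poly}(n)$. It uses either a key that holds the random tables or a pseudorandom function secure against that time.

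The table compares one-pass decoders for one secret bit, suppressing logarithmic factors in the last two rows.

| Decoder | Must know which stream is in use | Memory |
|---|---|---|
| One running sum [1] | yes | $O(\log n)$ |
| Trying $T$ streams directly, in the manner of [6] | no | $O(\min\{n,\ T\log n\})$ |
| Algorithm 2 with $T=2^\kappa$ | no | $\kappa n/H$ |
| Any decoder as in Corollary 2 | no | at least $\kappa n/H$ |

Systems based on pseudorandom codes [7, 8, 9] have an advantage that ours lacks: at linear entropy, they decode in polynomial time with no preset bound on the number of texts. By [10], a stateless system cannot achieve this from black-box use of a pseudorandom function alone.

## 5. Conclusion

A robust, model-free receiver can work with a single running sum when it knows which key stream is in use. Without that knowledge, a one-pass receiver needs about $\kappa n/H$ bits for $\kappa$-bit security. In the range of Corollary 2, a linear sketch attains this up to logarithmic factors. Rereading the text a constant number of times does not improve the polynomial dependence on $n/H$.

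The bounds are asymptotic and worst-case over models, and they matter most for text that is largely determined by its prompt. They do not cover receivers with unrestricted random access to the text. It remains open whether the same memory is attainable with polynomial decoding time and unbounded key reuse.

## Appendix A. Intuition

This appendix is informal and is not used in the proofs. Suppose the receiver splits a filled-in template among $b$ counters. Each counter adds about $n/b$ signs, of which the sender controls about $H/b$.

The counters are the same for every text. If the sender always pushed her signs in one direction, the censor would see correlations between the blanks. She can safely choose the sign of their sum, but its size must remain about $\sqrt{H/b}$. The other positions contribute fluctuations of size $\sqrt{n/b}$.

Each counter therefore has signal-to-noise ratio about $H/n$, however many positions it covers. Identifying one of $2^\kappa$ nonces takes about $\kappa n/H$ counters. Lemma 3 shows that no other use of the memory does substantially better.
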